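# The Complexity of Additive State Spaces: Lower Bounds for Choice over Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

Bajgiran and Echenique show that a preference over menus that respects a closure operator $f$ on a finite set $X$ has an additive representation with at most $2(|S(f)|-1)$ positive and negative states, where $S(f)$ is the family of closed sets. We show that, unless P = NP, no polynomial-time procedure lowers the exponent in this bound, even for agents who need only a bounded number of states. For every $\varepsilon>0$ there is a $k$ such that, given the full ranking of the closed sets, it is NP-hard to tell whether $k$ states suffice or $|S(f)|^{1-\varepsilon}$ are needed. For preferences that satisfy Kreps' axioms, with an operator generated by two weak orders, it is NP-hard to tell whether three states suffice or $|X|^{1-\varepsilon}$ are needed. For such preferences, one can efficiently find a representation with at most $|X|$ states and decide whether two suffice.

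## 1 Introduction

We ask whether a small subjective state space can be recovered from an agent's preference over menus. Think of a diner who ranks restaurants by their best fish dish and their best meat dish. If we may combine these two numbers by any increasing function, two states describe her. If we want to describe her as maximizing expected utility, so that the states are added up, we may need many more. How many, and can we find them?

Bajgiran and Echenique (2022) approach such questions through the closure operator $f$ that records which menus the agent treats as equivalent. With a strictly increasing aggregator, their answer is exact. The least number of states is the least number of weak orders that generate $f$, which is the width of a partial order and is easy to compute. For additive representations they give a construction with $2(|S(f)|-1)$ states. They point out that it can be wasteful: it assigns many states to an agent who needs only one.

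One would hope for a better construction, which returns a small state space whenever one exists. Our first result rules this out, unless P = NP. Suppose that we are shown the agent's entire ranking and are promised that a certain fixed number of states, depending only on $\varepsilon$, is enough. We still cannot, in polynomial time, always find a representation with fewer than $|S(f)|^{1-\varepsilon}$ states. The agents in this result may strictly prefer smaller menus, and their representations use states of both signs.

Our second result concerns agents who, like the diner, value flexibility and have two states under an increasing aggregator. Whether two additive states suffice can be decided by linear programming. But it is NP-hard to separate those who need just one more state from those who need nearly as many states as there are alternatives.

The difficulty is ordinal. For a given utility function over menus, the least number of states is easy to find. What is hard is to choose among the utility functions that represent the same ranking.

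## 2 Literature Review

Kreps (1979) gives both an additive and a non-additive representation of a preference for flexibility. Nehring (1999) connects the additive one to Möbius inversion. Dekel, Lipman and Rustichini (2001) introduce negative states and use lotteries to identify the state space. In their setting, Kopylov (2009) expresses the numbers of positive and negative states in terms of the preference. Payró (2019) gives revealed-preference tests of the additive model.

Without lotteries, Gorno (2016) shows that every preference has a signed additive representation. Chambers, Miller and Yenmez (2020) represent closure operators by weak orders. Kopylov (2018) and Bajgiran and Echenique (2022) obtain width formulas for non-additive state spaces. The closest result to ours is Theorem 9 of the latter paper. We know of no earlier hardness result for the number of additive states. The counting of maxima by chains, for a fixed function, is familiar in facility location (AlBdaiwi, Goldengorin and Sierksma, 2009).

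Our proofs pass through linear systems in which it is hard to minimize the number of violated equations. Such problems were studied by Arora, Babai, Stern and Sweedyk (1997) and Amaldi and Kann (1998). See Bhattiprolu, Guruswami, Lee and Ren (2025) for more recent work. Amplification by self-composition comes from this literature, and we claim no novelty for the hardness of linear systems as such. We prove the version we need, using the expanders of Guruswami, Umans and Vadhan (2009), because our arguments depend on its internal structure.

Hardness with a *constant* number of states does not follow by counting violated equations: whether a fixed number of violations is enough can be decided by enumeration. Our contribution is to build complete preferences in which a few states absorb many violations, without the ranking revealing where they are. Comparing utility intervals through indifferences is an idea from conjoint measurement (Krantz, Luce, Suppes and Tversky, 1971).

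## 3 Model and preliminaries

### 3.1 Definitions and conventions

Let $X$ be a finite set. A ***menu*** is a nonempty subset of $X$. A ***preference*** $\trianglerighteq$ is a complete and transitive relation on menus, with indifference $\approx$. The ***width*** of a partial order is the size of its largest antichain. By Dilworth's theorem, it equals the least number of chains that cover the order. Such a cover can be found in polynomial time.

An instance of *one-in-three satisfiability* is a list of equations $x_i+x_j+x_l=1$, each in three distinct variables, to be solved in $\{0,1\}^m$. The problem is NP-complete (Schaefer, 1978). When we say that it is ***NP-hard to distinguish*** (a) from (b), we give a deterministic polynomial-time map that sends satisfiable instances to case (a) and unsatisfiable ones to case (b).

### 3.2 Closure operators

A ***closure operator*** is an extensive, monotone and idempotent map $f:2^X\to2^X$ with $f(\emptyset)=\emptyset$. Its fixed points are the ***closed sets***, and form the family $S(f)$. Weak orders ***generate*** $f$ if, for each menu $A$, the set $f(A)$ consists of the alternatives that no order ranks strictly above all of $A$. The least number of generating orders is $\mathrm{MNWO}(f)$.

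A preference ***respects*** $f$ if $A\approx f(A)$ for every menu $A$. Such a preference is always presented as *the list of all nonempty closed sets, with their ranking*. Algorithms may therefore take time polynomial in $|X|$ and $|S(f)|$.

A ***Kreps preference*** satisfies two axioms:

1. $C\subseteq A$ implies $A\trianglerighteq C$.
2. $A\approx A\cup C$ implies $A\cup C'\approx A\cup C\cup C'$ for all $C'$.

Its ***operator*** is $f(A)=\{x:A\cup\{x\}\approx A\}$. The preference respects this closure operator and is strictly increasing on its closed sets (Kreps, 1979).

### 3.3 Additive representations

An ***additive representation*** of $\trianglerighteq$ is a utility function for it of the form

$$U(A)=\sum_{s\in S^+}\max_{x\in A}u_s(x)-\sum_{s\in S^-}\max_{x\in A}u_s(x).\tag{1}$$

States in $S^+$ are ***positive***, and those in $S^-$ are ***negative***. Let $\sigma(\trianglerighteq)$ be the least possible value of $|S^+|+|S^-|$.

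By Möbius inversion, every function on menus has a unique expansion

$$U(A)=U(X)-\sum_{A\subseteq C\subsetneq X}h(C).\tag{2}$$

We call the numbers $h(C)$ its ***coefficients***. The next lemma is standard.

**Lemma 1.** *Up to a constant, $U$ has the form (1) with $p$ positive and $q$ negative states if and only if $\{h>0\}$ is covered by $p$ chains and $\{h<0\}$ by $q$ chains. Moreover, $U=U\circ f$ if and only if $h$ vanishes outside $S(f)$.*

## 4 A lower bound for general closure operators

The construction of Bajgiran and Echenique runs in polynomial time and uses $2(|S(f)|-1)$ states. Our main result shows that the exponent one cannot be lowered by an efficient method, even for very simple agents.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is an integer $k$ such that, given a closure operator $f$ and a preference $\trianglerighteq$ that respects it, it is NP-hard to distinguish*

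- *(a) $\sigma(\trianglerighteq)\le k$, from*
- *(b) $\sigma(\trianglerighteq)\ge|S(f)|^{1-\varepsilon}$.*

**Corollary 3.** *Let $\varepsilon$ and $k$ be as in Theorem 2, and suppose that P ≠ NP. No polynomial-time algorithm finds a representation with fewer than $|S(f)|^{1-\varepsilon}$ states for all sufficiently large inputs with $\sigma(\trianglerighteq)\le k$.*

## 5 Application: preference for flexibility

For a Kreps preference, $\mathrm{MNWO}(f)$ is the least number of states under a strictly increasing aggregator (Bajgiran and Echenique, 2022, Theorem 8). The additive problem is already hard when this number is two.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. Given a Kreps preference whose operator has $\mathrm{MNWO}(f)=2$, it is NP-hard to distinguish*

- *(a) there is an additive representation with three positive states and no negative state, from*
- *(b) $\sigma(\trianglerighteq)\ge|X|^{1-\varepsilon}$.*

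Neither the number three nor the exponent one can be improved, unless P = NP.

**Proposition 5.** *Let $\trianglerighteq$ be a Kreps preference with operator $f$.*

1. *If $\mathrm{MNWO}(f)\le2$, a representation with at most $|X|$ states, all positive, can be found in polynomial time.*
2. *Whether $\sigma(\trianglerighteq)\le2$ can be decided in polynomial time.*

*Remark.* A lower bound on $\mathrm{MNWO}(f)$ is certified by an antichain. Unless NP = coNP, Theorem 4 excludes any analogous system of short, efficiently checkable certificates, even for the statement $\sigma(\trianglerighteq)\geq4$.

## 6 Discussion

Two examples show the ideas behind the proofs.

**Example 1.** Let the closed sets form a two-dimensional grid, as for the diner. The coefficient at $(i,j)$ is

$$\big[U(i+1,j)-U(i,j)\big]-\big[U(i+1,j+1)-U(i,j+1)\big].$$

Each unit square thus tests whether two utility intervals have the same length. Indifferences let one interval appear in many squares, so a ranking can encode a linear system. Failed tests cost one state each if they lie on an antichain. They cost one state in total if they lie on a chain and have the same sign. This is how we prove Theorem 4.

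The width of such a grid is at most the square root of its size. Theorem 2 therefore calls for grids of high dimension $r$, where a new problem appears.

**Example 2.** Suppose that the vertices of a unit $r$-cube are ranked by the sum of their coordinates. The coefficient at the lowest vertex vanishes whenever utility on the cube is a polynomial of degree less than $r$ in that sum. A vanishing coefficient no longer makes any two intervals equal.

Our remedy is to tie many reference points to a single polynomial, and to place each equation on a very long line. A polynomial that is bounded along such a line is almost affine near its start. The equations then hold up to a tiny error, which is enough.

We do not know whether Theorem 2 remains true for Kreps preferences.

## 7 Proofs

### 7.1 Proof of Lemma 1

If $u$ takes the values $t_1<\dots<t_n$, then

$$\max_A u=t_n-\sum_{j<n}(t_{j+1}-t_j)\,\mathbf 1\big[A\subseteq\{u\le t_j\}\big].$$

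So one state has positive coefficients on a chain, and no others. By uniqueness in (2), the chains of the positive states cover $\{h>0\}$, and those of the negative states cover $\{h<0\}$.

Conversely, given positive weights $h$ on a chain, put $u(x)=-\sum_Ch(C)\mathbf 1[x\in C]$. Then $\max_Au=-\sum_Ch(C)\mathbf 1[A\subseteq C]$. Apply this to a partition of each of the two sets into chains.

For closed $C$, we have $A\subseteq C$ if and only if $f(A)\subseteq C$. This gives the "if" part of the last claim. For "only if," invert $U$ on the nonempty closed sets. The resulting expansion holds for all menus, so it is (2). ∎

### 7.2 Preferences on grids

Let $X$ be a finite subset of a product of $r$ chains. Write $\vee A$ for the coordinatewise maximum of a menu, and let $Y$ be the set of these maxima. The operator $f(A)=\{x\in X:x\le\vee A\}$ is generated by the $r$ coordinates. Its nonempty closed sets are order-isomorphic to $Y$, and we identify the two.

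A function $W:Y\to\mathbf R$ defines a preference through $A\mapsto W(\vee A)$. This preference respects $f$. Its utility functions are exactly $U=\phi\circ W$, with $\phi$ strictly increasing on $W(Y)$. If $W$ is strictly increasing, then $A\approx A\cup C$ exactly when $\vee C\le\vee A$. In that case we have a Kreps preference with operator $f$.

Our sets $Y$ will be unions of grids, called ***blocks***, each lying entirely above the previous one. Within a block, the terms of (2) from higher blocks are constant. Put $\nabla_lF(x)=F(x)-F(x+e_l)$, where $e_l$ is the $l$th unit vector and $F$ is taken to be zero outside the block. At every point of the block other than its top,

$$h=-\nabla_1\cdots\nabla_rU.\tag{3}$$

### 7.3 A tree of equations

An ***averaging equation*** has the form $v_0+v_2=2v_1$, where the unknowns need not be distinct. Its ***error*** is $|v_0+v_2-2v_1|$. The following lemma is proved in the appendix.

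**Lemma 6.** *Fix $\varepsilon_0\in(0,1)$. There are a constant $c_0$ and a polynomial-time algorithm that maps an instance of one-in-three satisfiability, with $m$ sufficiently large, to integers satisfying*

$$m\le K\le M\le K^{1+\varepsilon_0},\qquad D\le K^{\varepsilon_0},\qquad g\le K^{c_0},$$

*and to a system $\mathcal G$ of at most $g$ averaging equations in at most $g$ unknowns. The unknowns include a base $o$, an input $\tau$, and $D$ disjoint classes of $M$ outputs each. With $\eta=8^{-g-1}$:*

1. *If the instance is satisfiable, $\mathcal G$ has a solution with entries in $[0,1]$, with $o=0$ and $\tau=1$, in which one output in each class is $1$ and the others are $0$.*
2. *Otherwise, every vector with $o=0$, $\tau=1$, all entries at least $-\eta$, and all errors at most $\eta$ has at least $K$ outputs greater than $\eta$.*

Take $\varepsilon_0=\varepsilon/5$, and fix a power of two $r\ge(3c_0+3)/\varepsilon_0$. From now on, constants in $O(\cdot)$ depend only on $\varepsilon$. We may assume that $m$ is large, by adding unused variables. Let $\delta=2^{-T}$, where $T$ is the least integer with $(r+1)\delta\le(\eta/2)^{r+1}$. Then $T=O(g)$.

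A ***node*** of depth $i\le r$ is a word $w=w_1\cdots w_i$ whose letters are outputs. The empty word is the root, written $*$. Each node has unknowns $o_w$ and $\tau_w$, and carries the following equations.

- A node of depth less than $r$ carries a copy of $\mathcal G$ with base $o_w$ and input $\tau_w$, in which each output $a$ is identified with $\tau_{wa}$. It also carries $o_w+o_w=2o_{wa}$ for every output $a$.
- A ***leaf***, that is, a node of depth $r$, carries $o_w+o_w=2\tau_w$.
- The root also carries $\mathbf 0+s_j=2s_{j+1}$ for $0\le j<T$. Here $s_0=\tau_*$, $s_T=o_*$, and $\mathbf 0,s_1,\dots,s_{T-1}$ are new unknowns.

An equation at depth $i$ has ***weight*** $K^{r-i}$. The total weight is $O(g(DM)^r)$. Two nodes of the same depth are in the same ***group*** if their corresponding letters are in the same classes. An assignment is ***admissible*** if $\mathbf 0=0$, $\tau_*=1$, and all other unknowns are positive.

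**Lemma 7.**

1. *If the instance is satisfiable, there are an admissible assignment with values in $[0,1]$ and one **active** node in each group, with the following properties. All unknowns in the equations of an inactive node equal $\delta$. All equations hold except those at active leaves, where $o_w<\tau_w$.*
2. *Otherwise, under every admissible assignment, the equations with error greater than $\delta$ have total weight at least $K^r$.*

*Proof.* For part 1, let $y$ be the solution in Lemma 6. A node is active if all its letters have $y$-value $1$. Use $\delta+(1-\delta)y$ in the copies of $\mathcal G$ at active nodes, and the constant $\delta$ in the others. Put $s_j=2^{-j}$ and $o_w=\delta$.

For part 2, say that an equation *fails* if its error exceeds $\delta$. We may assume that none fails at the root. Then $s_{j+1}\le(s_j+\delta)/2$, so $o_*<2\delta$. Call a node $w$ of depth $i$ *live* if

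$$o_w\le(i+2)\delta\quad\text{and}\quad\tau_w-o_w\ge(\eta/2)^{i+1}.$$

The root is live, and the equation at a live leaf fails.

Let $w$ be live, of depth $i<r$, with no failing equation. Subtract $o_w$ from the unknowns in its copy of $\mathcal G$, and divide by $\tau_w-o_w$. By the choice of $\delta$, the entries are at least $-\eta$ and the errors are at most $\eta$. So at least $K$ children satisfy $\tau_{wa}-o_w>2(\eta/2)^{i+2}$. Since $o_{wa}\le o_w+\delta$, these children are live.

By induction from the leaves, the failing equations at or below a live node of depth $i$ weigh at least $K^{r-i}$. ∎

### 7.4 Proof of Theorem 2

Each unknown is owned by one node. The node $w$ owns $o_w$, $\tau_w$, and the non-output unknowns in its copy of $\mathcal G$. The root also owns its extra unknowns. An unknown is specified by its owner and one of $O(g)$ ***names***.

An equation is specified by its node and one of $O(g)$ ***types***. A type records a depth and a position in the list of equations at a node of that depth. The equations at $w$ involve only unknowns owned by $w$ or by its children.

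**Step 1: Sites.** Let $L$ be the least power of two above $C^*/\delta$, where the constant $C^*\ge1$ is fixed in Step 5. Put

$$\theta=\frac1{4rL},\qquad B=16rL^2.$$

Introduce symbols $\pi_{l,a}$ for $1\le l\le r$ and each output $a$, $\lambda_v$ for each name $v$, and $\mu_e,\nu_e$ for each type $e$. Give them the distinct values $B,B^2,\dots,B^\kappa$, where $\kappa=O(g)$.

We lay out the tree $r$ times on the real line. In layout $c\in\{1,\dots,r\}$, a node $w$ of depth $i$ has position

$$\operatorname{pos}(w)=cB^{\kappa+1}+\tfrac12+\sum_{l\le i}\pi_{l,w_l}.$$

The ***home*** of the unknown with owner $w$ and name $v$ is $\operatorname{pos}(w)+\lambda_v$.

An equation $v_0+v_2=2v_1$ of type $e$ at $w$ gets four lines, parametrized by $j$:

- a ***main line*** $p_j=\operatorname{pos}(w)+\mu_e+j\nu_e$, of ***reach*** $L$;
- for $d=0,1,2$, a ***transfer line*** $(1-j)\operatorname{home}(v_d)+jp_d$, of reach $L^2$.

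The ***sites*** of a line of reach $R$ are its points with parameters $j2^t$, for integers $j,t$ with $0\le j\le2r$ and $1\le2^t<R$.

Apart from $cB^{\kappa+1}+\frac12$, each site is a combination of symbols with integer coefficients of absolute value at most $B/8$. It thus lies within $B^{\kappa+1}/4$ of that offset, and its value determines $c$ and all the coefficients. Distinct sites are at least $B$ apart.

Homes contain no symbol $\mu_e$. Main-line sites contain $\mu_e$ once. A transfer-line site with parameter $j\ge2$ contains $j\mu_e+jd\nu_e$. In the last two cases, $e$ determines the depth $i$, and the symbols $\pi_{l,a}$ with $l\le i$ determine $w$. So the only coincidences among sites are the intended ones: a transfer line passes through a home at parameter $0$ and meets its main line at parameter $1$.

The ***mark*** of a site $p$ is $\bar p=p+\theta$, except that $\bar p=p$ at the home of $\mathbf 0$.

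**Step 2: Strings.** A ***string*** is a sequence $(m_0,\dots,m_r)$ of real numbers. A function $\phi$ is ***flat*** on it if

$$\sum_j(-1)^j\binom rj\phi(m_j)=0.$$

A ***run*** is a sequence of $2r+1$ numbers. It stands for its $r+1$ strings of consecutive terms. If $\phi$ is flat on these strings, then its values along the run form a polynomial of degree less than $r$ in the index.

To each equation in each layout we attach two kinds of runs.

*Line runs.* For each of its lines, of reach $R$, and each $t$ with $1\le2^t<R$, take the marks of the sites with parameters $j2^t$, $0\le j\le2r$.

*Pinning runs.* We ***pin*** the following numbers:

- $p\pm\frac12$, for the sites $p$ with parameters $0,R,\dots,(r-1)R$ on each of its lines;
- the homes of its unknowns;
- the mark of the home of $\tau_*$, if $\tau_*$ occurs in the equation.

To pin $x$, write $x=a_0+\dots+a_i$, where $a_l=\pi_{l,w_l}$ for $l\ge1$. The term $a_0$ does not depend on $w$. All terms lie in $[0,\Omega)$, where $\Omega=B^{\kappa+2}=2^{t_1}$. Let $t_0\le0$ be the largest integer such that $x$ is a multiple of $2^{t_0}$. Set

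$$x_t=\sum_{l=0}^i2^t\lfloor a_l/2^t\rfloor .$$

For $t_0\le t<t_1$, take the run $(x_{t+1}+j2^t)_{0\le j\le2r}$.

Let $P$ be the polynomial of degree less than $r$ that agrees with $\phi$ at $0,\Omega,\dots,(r-1)\Omega$. We claim that

$$\text{if $\phi$ is flat on the runs that pin $x$, then }\phi(x)=P(x).\tag{4}$$

Indeed, suppose that $\phi=P$ at $x_{t+1}+j2^{t+1}$ for $0\le j<r$. This is true for $t+1=t_1$, because $x_{t_1}=0$. These $r$ points are in the run for $t$, so $\phi=P$ on the whole run. Since $x_t-x_{t+1}\in2^t\{0,\dots,r+1\}$, the run contains $x_t+j2^t$ for $0\le j<r$. The induction ends at $x_{t_0}=x$.

Since $\log L=O(g)$, each equation has $O(g^2)$ strings. We index them in the same way for all equations of a given type.

**Step 3: The preference.** Create a block $\{0,\dots,2M-1\}^r$ for every choice of

- a layout;
- a type $e$, of depth $i$ say;
- a group of depth $i$;
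- a string index for $e$.

The number of blocks is $b=O(g^3D^r)$. Translate the $n$th block by $2Mn(1,\dots,1)$, and let $X=Y$ be their union.

Before translation, write a point of a block as $2u+y$, where $u\in\{0,\dots,M-1\}^r$ and $y\in\{0,1\}^r$. Number each class of outputs from $0$ to $M-1$, so that $u_1,\dots,u_i$ name a node $w$ in the group. Let $(m_0,\dots,m_r)$ be the indicated string of the equation of type $e$ at $w$. Define

$$W(2u+y)=m_{|y|},\qquad |y|=y_1+\dots+y_r.$$

Section 7.2 now gives $f$ and $\trianglerighteq$, both computable in polynomial time. By (3), the coefficient of $\phi\circ W$ at $2u$ is zero if and only if $\phi$ is flat on this string. Each string of an equation at depth $i$ is used at $M^{r-i}$ such points.

**Step 4: Satisfiable instances.** Take the assignment in Lemma 7. Give every site on the transfer line of $v_d$ the value $\operatorname{val}(p)=v_d$. Give each remaining main-line site $p_j$ the value $v_0+j(v_1-v_0)$. By Step 1, this is consistent. Also, $\theta|\operatorname{val}(p)|\le\theta(1+rL)<\frac12$.

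Put $\phi(\bar p)=p+\theta\operatorname{val}(p)$, and let $\phi$ be the identity on all terms of pinning runs. We check that $\phi$ is well defined and strictly increasing.

A term of a pinning run is an integer, or a half-integer within $r+1$ of a home, or lies within $r+1$ of a home of $\tau_*$. The marks of the homes of $\mathbf 0$ and $\tau_*$ are not moved. The mark of any other home $p$ moves within $(p,p+\frac12)$. The mark of any other site $p$ moves within $(p-\frac12,p+\frac12)$. These intervals are disjoint and contain no other value of $W$. So $U=\phi\circ W$ represents $\trianglerighteq$.

On each block,

$$U(2u+y)=\sum_{l=1}^rF_l(2u_l+y_l)+\mathbf 1[w\text{ is active}]\,\chi(|y|)\tag{5}$$

for some functions $F_l$ and $\chi$, with $\chi$ affine if $i<r$. To see this, consider the two kinds of strings.

- A pinning string is an arithmetic progression. Its step does not depend on $w$, and its first term is a constant plus a sum of functions of the separate letters $w_l$. So (5) holds with $\chi=0$.
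- The sites of a line string have the same form. Their values equal $\delta$ when $w$ is inactive. When $w$ is active and is not a leaf, its equation holds, so the values are affine in the parameter.

Now apply (3). If a function does not depend on coordinate $l$, its coefficients vanish unless that coordinate is maximal. If it vanishes outside two adjacent values of coordinate $l$, its coefficients vanish outside three values.

The first sum in (5) therefore has its coefficients on the $r$ axis-parallel lines through the top of the block. The group has just one active node. So the second term is a sum of at most $r$ functions, each confined to two adjacent values in each of the first $i$ coordinates, and each depending on at most one other coordinate. Its coefficients lie on at most $r3^r$ axis-parallel lines.

Chains from successive blocks can be concatenated. Hence $r(3^r+1)$ chains cover the support of $h$. By Lemma 1,

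$$\sigma(\trianglerighteq)\le k:=2r(3^r+1).$$

**Step 5: Unsatisfiable instances.** Let $\phi$ be any strictly increasing function on $W(Y)$, and let $P$ be as in (4). Below, $C$ denotes constants that depend only on $r$.

The polynomial $P$ is not constant, so $Q(x)=P(x+\theta)-P(x)$ is not identically zero. The homes of $\tau_*$ in the $r$ layouts are spaced $B^{\kappa+1}$ apart. Choose the layout in which $|Q|$ is largest at this home, and call the value $\rho$. Then $\rho>0$, and Lagrange interpolation gives $|Q|\le C\rho$ on $[0,(r+1)B^{\kappa+1}]$. Adding $1/(2\theta)$ consecutive differences, we obtain

$$|P(p\pm\tfrac12)-P(p)|\le C\rho/\theta\quad\text{for every site }p.\tag{6}$$

Work in the chosen layout. Call an equation *sound* if $\phi$ is flat on all its strings. Put $\psi(p)=\phi(\bar p)-P(p)$.

Give each unknown $v$ that occurs in a sound equation the value $\psi(\operatorname{home}(v))/\rho$. By (4), the numerator is $\phi(\bar p)-\phi(p)$, where $p$ is the home. It is thus zero for $\mathbf 0$ and positive for every other unknown. For $\tau_*$ it equals $Q(p)$, and hence $\rho$. Extend these values to an admissible assignment.

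Consider a line of reach $R$ of a sound equation. Its consecutive runs share $r+1$ sites. So $\psi$ agrees on all its sites with one polynomial $F$, of degree less than $r$, in the parameter. At the parameters $0,R,\dots,(r-1)R$, monotonicity of $\phi$ and (4) give

$$P(p-\tfrac12)<\phi(\bar p)<P(p+\tfrac12).$$

By (6), $|F|\le C\rho/\theta$ at these parameters. By interpolation, the coefficient of $j^n$ in $F$ is at most $C\rho/(\theta R^n)$ in absolute value. Therefore

$$|F(1)-F(0)|\le\frac{C\rho}{\theta L^2}\quad\text{on a transfer line,}$$

$$|F(0)-2F(1)+F(2)|\le\frac{C\rho}{\theta L^2}\quad\text{on the main line.}$$

Combining the four lines, the error of the equation is at most $5C/(\theta L^2)=20rC/L$. Choose $C^*=20rC$. Then every sound equation has error at most $\delta$.

By Lemma 7, the unsound equations weigh at least $K^r$. An unsound equation at depth $i$ accounts for at least $M^{r-i}\ge K^{r-i}$ nonzero coefficients, and different equations account for different ones. A chain in $Y$ has at most $2Mrb$ points. By Lemma 1 and the choice of $r$, for large $m$,

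$$\sigma(\trianglerighteq)\ge\frac{K^r}{2Mrb}\ge K^{r(1-2\varepsilon_0)},\qquad|S(f)|=b(2M)^r+1\le K^{r(1+3\varepsilon_0)}.$$

Since $(1-2\varepsilon_0)/(1+3\varepsilon_0)\ge1-\varepsilon$, case (b) holds. ∎

### 7.5 Proof of Corollary 3

A proposed representation can be checked in polynomial time. Compute its coefficients, of which there are at most $|X|$ per state. Check that they vanish outside $S(f)$, and that the closed sets are ranked correctly. By Lemma 1, these conditions are necessary and sufficient. Running the supposed algorithm for its allotted time and checking its output would distinguish the cases of Theorem 2. ∎

### 7.6 Proof of Theorem 4

**Step 1: Tests.** Repeat each equation of the tree as many times as its weight. A ***cell*** is an ordered list of two or three marks, indexed from $0$. A ***segment*** is a pair of marks in the same cell.

Each unknown other than $\mathbf 0$ has a home cell with two marks. Each copy of an equation $v_0+v_2=2v_1$ has two cells of its own. The first has consecutive segments labeled $v_1,v_1$. The second has consecutive segments labeled $v_0,v_2$, with any segment labeled $\mathbf 0$ omitted. Number the cells from $1$, with homes first and the two cells of each copy consecutive.

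A ***test*** is a pair of segments. Each copy of an equation has at most five tests. Every labeled segment is paired with the home segment of its label. In addition, the whole first cell is paired with the whole second cell. This last test is ***special*** if the equation is at a leaf.

Let there be $N=O(g(DM)^r)$ tests, with the special ones numbered $1,\dots,N_0$. There are at most $2N$ cells. Put

$$B=100N,\qquad\Lambda=B^{N_0+2},\qquad C_s=\begin{cases}B^{s+1}&s\le N_0,\\B^{s+2}&s>N_0.\end{cases}$$

Number the groups of leaves from $1$ to $D^r$. If cell $c$ belongs to a leaf equation, let $\gamma(c)$ be the number of its group. Otherwise let $\gamma(c)=0$. The ***height*** of the cell is $cB+2\gamma(c)\Lambda$.

For a test $s$, let $c$ be its lower cell, and let $G_s>0$ be the difference between the heights of its cells. Put

$$\xi_s=cB+\gamma(c)\Lambda+C_s,\qquad\zeta_s=\gamma(c)\Lambda-C_s.$$

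Then

$$\zeta_s<\zeta_t\quad\text{implies}\quad\zeta_s+G_s<\zeta_t.\tag{7}$$

If both tests are special, this is because $G_s=B<\zeta_t-\zeta_s$. Otherwise, $G_s\le4N\Lambda<B\Lambda\le\zeta_t-\zeta_s$.

**Step 2: The preference.** Let $Y$ be a $2N\times2N$ grid. Its columns are the pairs $(s,i)$ with $i\in\{0,1\}$, ordered by $\xi_s$ and then by $i$. Its rows are the pairs $(t,j)$ with $j\in\{0,1\}$, ordered by $\zeta_t$ and then by $j$. Let $X$ be the union of the first row and the first column. Then $|X|=4N-1$, and $Y$ is the set of maxima of menus.

The point $(s,i;t,j)$ has ***level*** $\xi_s+\zeta_t+jG_t$, a multiple of $B$. The four *diagonal* points with $t=s$ stand for the four marks of test $s$. Here $j$ selects the lower or upper cell, and $i$ selects the first or last endpoint of the segment. The level of a diagonal point is the height of its cell.

Define $W$ to be the level plus the index of the mark at diagonal points, and the level plus $i$ elsewhere. By (7), $W$ is strictly increasing. We obtain a Kreps preference with $\mathrm{MNWO}(f)=2$.

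Each level equals $C_s-C_t$ plus multiples of $B$ and $\Lambda$ whose coefficients are at most $4N$ in absolute value. Such expansions are unique. So two points share a level only if they stand for marks in the same cell, or differ only in $i$.

The ***corner*** of test $s$ is $(s,0;s,0)$. Among the special tests of one group, $\xi_s$ increases and $\zeta_s$ decreases with $s$. The same holds among the non-special tests. Hence $D^r+1$ antichains cover the corners. In contrast, corners of special tests from different groups are comparable, because $\gamma\Lambda$ dominates both coordinates.

**Step 3: Unsatisfiable instances.** Any utility function $\phi\circ W$ gives each mark a single value, and each segment a positive length. By (3), the coefficient at a corner vanishes exactly when the two segments of the test have equal length.

Assign to each unknown the length of its home segment, divided by that of $\tau_*$, and put $\mathbf 0=0$. This assignment is admissible. Every copy of a violated equation has a test with a nonzero coefficient. By Lemma 7, there are at least $K^r$ such tests. For large $m$, Lemma 1 gives

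$$\sigma(\trianglerighteq)\ge\frac{K^r}{D^r+1}\ge K^{r(1-2\varepsilon_0)},\qquad|X|\le K^{r(1+3\varepsilon_0)}.$$

So case (b) holds.

**Step 4: Satisfiable instances.** Take the assignment in Lemma 7. At a diagonal point, let $z\in[0,2]$ be the sum of the values of the labels that precede its mark in the cell. Under $z$, the two segments of a test have equal length, except in the special tests of active leaves. In each of those, the segment in the lower cell is longer, by some $d_s\in(0,2]$. Define

$$R(y)=\sum_sd_s\,\mathbf 1[y\le\text{corner of }s],$$

where the sum is over these exceptional tests. There is one in each group, so their corners form a chain. By Lemma 1, $-R$ is a single positive state.

On the diagonal square of an exceptional test, the mixed differences of $z$ and $R$ are $-d_s$ and $d_s$. On every other diagonal square, both are zero. So on each diagonal square we can write

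$$(z+R)(s,i;s,j)=\alpha(s,i)+\beta(s,j),\qquad|\alpha|,|\beta|\le2N+2.$$

The function $R$ takes the same value at $(s,0;s,1)$ and $(s,1;s,1)$. Hence $\alpha(s,1)-\alpha(s,0)$ is the length of the upper segment, which is positive. Define

$$U(s,i;t,j)=\big[\xi_s+\alpha(s,i)\big]+\big[\zeta_t+jG_t+\beta(t,j)\big]-R(s,i;t,j).$$

The first bracket increases with the column. By (7), the second increases with the row. So $U$ is a sum of three positive states.

It remains to check that $U$ represents the preference. It differs from the level by at most $10N<B/2$, so it ranks different levels correctly. At diagonal points it equals the height plus $z$, so it ranks the marks of each cell correctly. Finally, it is strictly increasing in $i$, because $\alpha$ is and $R$ is nonincreasing. By Step 2, these are all the comparisons. ∎

### 7.7 Proof of Proposition 5

For part 1 we use Kreps' argument. Let $n(A)$ be the number of indifference classes strictly above $A$, and put $U(A)=-|S(f)|^{n(A)}$. A closed proper superset $C$ of a closed menu $A$ has $|U(C)|\le|U(A)|/|S(f)|$. Downward induction in (2) gives $0<h(A)\le|U(A)|$ for every closed menu $A\ne X$.

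Suppose that two weak orders generate $f$. Closed menus whose best elements are tied in the first order form a chain. So the width is at most $|X|$. Compute a minimum chain cover and apply Lemma 1.

For part 2, let $J$ be the family of closed menus other than $X$ that are not intersections of strictly larger closed sets. Each $A\in J$ has a least closed proper superset $A'$. In every representation, $h(A)=U(A')-U(A)>0$.

If $J$ has width at least three, then $\sigma\ge3$. If it has width at most one, the closed sets form a chain and $\sigma\le1$. Suppose that it has width two. Any two-state representation then has $h\ge0$, with a support of width two that contains $J$. This support lies in the family $J'$ of closed menus that do not form a three-element antichain with two members of $J$.

We claim that $J'$ has width at most two. Split $J$ into two chains and add $X$ to each. Every closed menu $C$ equals $a(C)\cap b(C)$, where $a(C)$ and $b(C)$ are the least members of the two chains that contain it. An antichain $C_1,C_2,C_3$ can be numbered so that $a(C_i)$ strictly increases and $b(C_i)$ strictly decreases. The sets $a(C_1)$, $C_2$ and $b(C_3)$ then contain $C_1$, $C_2$ and $C_3$ respectively, and none of the other $C_i$. So they form an antichain, and $C_2\notin J'$. This proves the claim.

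Consequently, $\sigma\le2$ if and only if some $h\ge0$ supported on $J'$ ranks the closed sets correctly through (2). This is a linear feasibility problem. ∎

## A Appendix

### A.1 Proof of Lemma 6

We use the following result.

**Theorem** (Guruswami, Umans and Vadhan, 2009, Theorem 3.3). *Let $E$ be an irreducible polynomial of degree $m$ over $\mathbf F_q$, and let $u,\ell$ be positive integers. For $\alpha\in\mathbf F_q$ and a polynomial $F$ of degree less than $m$, put*

$$\Gamma_\alpha(F)=\Big((F^{u^j}\bmod E)(\alpha)\Big)_{0\le j<\ell}\in\mathbf F_q^\ell.$$

*Every set $Z$ of at most $u^\ell$ such polynomials satisfies*

$$\sum_\alpha|\Gamma_\alpha(Z)|\ge\big(q-(m-1)(u-1)\ell\big)|Z|.$$

Fix an integer $\ell\ge4/\varepsilon_0$. Let $u$ be the least power of two that is at least $m^\ell$, and $q$ the least power of two that is at least $mu\ell$. Then each $\Gamma_\alpha$ is additive, as observed by Cheraghchi (2010). A polynomial $E$ can be found in deterministic polynomial time (Shoup, 1990). Set

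$$K=u^\ell,\qquad M=q^\ell,\qquad D=mq.$$

For large $m$ we have $q\le m^2u$. Hence $M\le K^{1+2/\ell}$ and $D\le K^{4/\ell}$, as required.

**Registers.** A *register* $R$ is a finite abelian group together with elements $R_1,\dots,R_m$. Its value on a word $x\in\{0,1\}^t$ is $R(x)=\sum_{i\le t}x_iR_i$. We use three families of registers.

- *Clause registers.* For each equation of the instance, the group is $\mathbf Z_3$, and $R_i$ indicates whether $x_i$ occurs in it. A word of length $m$ satisfies the equation if and only if $R(x)=1$.
- *Separating registers.* Fix a prime $p$ between $mK^2$ and $2mK^2$. For each $\alpha\in\mathbf F_p$, take $R_i=\alpha^{i-1}$. Two distinct words of equal length agree on fewer than $m$ of these registers. So, for any set of fewer than $K$ words of equal length, one of them is injective on the set.
- *Output registers.* For each $\alpha\in\mathbf F_q$, let $R(x)$ be $\Gamma_\alpha$ applied to the polynomial with coefficient sequence $x$.

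**The system.** Let $\mathcal R$ range over sets of one, two or three registers, each viewed as a register in the product group. Introduce unknowns $\nu_{t,\mathcal R}(a)$ for $0\le t\le m$, and $\mu_{t,\mathcal R}(a,b)$ for $1\le t\le m$. Here $a$ is in the product group and $b\in\{0,1\}$. Impose the following conditions.

1. $\nu_{0,\mathcal R}$ equals $\tau$ at zero and vanishes elsewhere.
2. $\nu_{t-1,\mathcal R}(a)=\mu_{t,\mathcal R}(a,0)+\mu_{t,\mathcal R}(a,1)$.
3. $\nu_{t,\mathcal R}(a)=\mu_{t,\mathcal R}(a,0)+\mu_{t,\mathcal R}(a-\mathcal R_t,1)$.
4. If $\mathcal R'\subset\mathcal R$, then $\mu_{t,\mathcal R'}$ is the corresponding marginal of $\mu_{t,\mathcal R}$.
5. For a clause register $R$, $\nu_{m,\{R\}}$ vanishes except at $1$.

For each $t\ge1$ and each output register $R$, the $M$ unknowns $\nu_{t,\{R\}}(a)$ form a class of outputs. There are $D$ classes.

Each condition equates an unknown to a sum of unknowns. Introduce partial sums, and write $o$ for zero. Replace each addition $v+v'=v''$ by $v+v'=2y$ and $v''+o=2y$, with $y$ new. Replace each equality $v=v'$ by $v+v=2v'$. This gives the system $\mathcal G$. Its size $g$ is polynomial in $m$, and thus at most $K^{c_0}$ for some constant $c_0$.

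If $x$ solves the instance, let $\nu_{t,\mathcal R}$ be the unit mass at $\mathcal R(x_1\cdots x_t)$. Let $\mu_{t,\mathcal R}$ be the unit mass at $(\mathcal R(x_1\cdots x_{t-1}),x_t)$. All auxiliary unknowns then lie in $\{0,\frac12,1\}$. This proves part 1.

**Exact solutions.** Suppose that the instance is unsatisfiable. Consider a nonnegative solution with $o=0$ and $\tau=1$, and assume that it has fewer than $K$ positive outputs. We construct nonempty sets $Z_t\subseteq\{0,1\}^t$, with $|Z_t|<K$, such that

$$\operatorname{supp}\nu_{t,\mathcal R}=\mathcal R(Z_t)\quad\text{whenever }|\mathcal R|\le2.\tag{8}$$

Let $Z_0$ consist of the empty word. Given $Z_{t-1}$, choose a separating register $R$ that is injective on it, and put

$$Z_t=\{xb:\ x\in Z_{t-1},\ \mu_{t,\{R\}}(R(x),b)>0\}.$$

This set is nonempty by condition 2.

Let $|\mathcal R|\le2$, and let $(a,b)$ be in the support of $\mu_{t,\mathcal R\cup\{R\}}$. For every $R'\in\mathcal R$, conditions 2 and 4, nonnegativity, and (8) at $t-1$ give an $x\in Z_{t-1}$ with $(a_R,a_{R'})=(R(x),R'(x))$. Since $R$ is injective, the same $x$ works for all $R'$. By condition 4, $xb\in Z_t$.

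Conversely, for each $xb\in Z_t$, condition 4 gives a support point that projects to $(R(x),b)$. As just shown, its other coordinates are $\mathcal R(x)$. Hence the support of $\mu_{t,\mathcal R}$ is $\{(\mathcal R(x),b):xb\in Z_t\}$. Condition 3 now gives (8) at $t$.

If $Z_t$ contained $K$ words, the expansion theorem and (8) would give at least $K$ positive outputs. So $|Z_t|<K$, and the induction continues. Finally, condition 5 and (8) imply that every word in $Z_m$ solves the instance, a contradiction.

**Approximate solutions.** Fix a set $O$ of fewer than $K$ outputs. Minimize $\eta'\ge0$ subject to the following constraints: $o=0$ and $\tau=1$; all entries are at least $-\eta'$; all errors are at most $\eta'$; and all outputs outside $O$ are at most $\eta'$.

The feasible polyhedron is nonempty and contains no line, so the minimum is attained at a vertex. By the argument for exact solutions, the minimum is positive. There are at most $g+1$ variables, the data are integers, and each coefficient row has $\ell_1$-norm at most $5$. By Cramer's rule and Hadamard's inequality, the minimum is at least $5^{-g-1}>\eta$. Since $O$ was arbitrary, part 2 follows. ∎
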